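# Multi-View Dimensionality Reduction via Partial Residuals: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression of a target $Y$ on two views that are linked through a $k$-dimensional hidden state. Foster, Johnson, Kakade and Zhang proved that Canonical Correlation Analysis (CCA) reduces each view to exactly $k$ variables and leaves the best linear predictor unchanged, whether it uses one view or both. We prove this theorem, under the original hypotheses, in three short paragraphs. The hidden state forces the regression on one view of any combination of $Y$ and the other view into the CCA subspace, and each half of the joint predictor is a regression of this kind. The proof needs no whitening, no matrix computation and no analysis of the variables that CCA discards.

We also give short proofs of the two companion theorems, on tensor products and on redundant views. In the latter, the bound $4\epsilon/(1-\lambda)$ improves to the sharp value $(1+\lambda)\epsilon/(1-\lambda)$.

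## 1 Introduction

In multi-view regression, the input consists of two random vectors $X=(X^{(1)},X^{(2)})$, from which a real variable $Y$ is to be predicted. When labels are expensive, one would like to choose a few features from the law of $X$ alone. Foster et al. [2009] justify the following procedure.

1. Compute the canonical variables of the two views from unlabeled data.
2. Keep those whose canonical correlation is positive, or at least a threshold $\lambda$.
3. Fit $Y$ by least squares on the variables kept.

Algorithm 1: The CCA reduction analyzed by Foster et al. [2009]

Their main theorem (Theorem 3) says that, under a hidden state assumption, the positively correlated variables lose nothing. It covers prediction from either view and from both. The last case takes most of the work, since the joint predictor is in general not a linear combination of the two single-view predictors.

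We observe that the joint case is an instance of the single-view case. Write the joint predictor as $a+b$, with $a$ linear in $X^{(1)}$ and $b$ linear in $X^{(2)}$. Then $a$ is the best predictor of the *partial residual* $Y-b$ from $X^{(1)}$. Like $Y$, this residual is uncorrelated with $X^{(1)}$ given the hidden state, so one argument handles both targets. The complete proof is in Section 6.1.

Assumptions and theorems carry the same numbers as in Foster et al. [2009]. No result of that paper is used in our proofs.

### 1.1 Related Work

The hidden state analysis of Foster et al. [2009] extends Ando and Zhang [2007]. The shortest earlier proof of Theorem 3 that we know is in Lu and Foster [2012, Section 2.2]. They whiten the variables and compare two factorizations of the cross-covariance matrix, to show that the discarded canonical variables are orthogonal to $Y$. They then apply a lemma on deleting regressors that are orthogonal both to the target and to all remaining regressors. We share their view of regression as projection in a Hilbert space. Section 7 compares the proofs.

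Our ingredients are classical. Identity (3) below is the splitting property from stochastic realization theory, where Assumption 1 corresponds to observability and constructibility [Lindquist and Picci, 1985]. The link between canonical variables and the projection of one space onto another appears in Akaike [1975]. Regression on partial residuals is the basis of backfitting [Breiman and Friedman, 1985, Buja et al., 1989]. For a single view, Lee et al. [2021, Section 3] give a similar argument for nonlinear predictors, and Hong et al. [2026, Theorem 3(a)] also identify the canonical variables with the linear estimate of the hidden state. The step that we have not seen elsewhere is the use of partial residuals to obtain the joint statement.

The redundancy assumption, and its analysis in canonical coordinates, are due to Kakade and Foster [2007]. The weights $1-\lambda_i^2$ used in Section 6.3 appear in the form of their agreement identity given by Wang [2019].

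## 2 The Two Assumptions

All random variables are square integrable, with inner product $\langle W,W'\rangle=\mathbb{E}[WW']$, and equalities between them hold almost surely. As in Foster et al. [2009], linear functions have no intercept and moments are not centered. The views are finite dimensional until Section 6.4.

Let $A_\ell$ be the span of the coordinates of $X^{(\ell)}$, and let $P_\ell$ be the orthogonal projection onto $A_\ell$. Under the square loss, the best linear predictor of $W$ from a random vector is the projection $\widehat W$ of $W$ onto the span of its coordinates. The coefficient of determination is $\|\widehat W\|^2/\|W\|^2$. For example,

$$R^2_{X^{(\ell)},W}=\|P_\ell W\|^2/\|W\|^2 .$$

### 2.1 Hidden States

Given a random vector $H\in\mathbb{R}^k$, write

$$S=\{w\cdot H: w\in\mathbb{R}^k\},\qquad TW=\mathbb{E}[W\mid H].$$

**Definition** The vector $H$ is a *linear hidden state* if both of the following hold.

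- (Linear means) $T$ maps $A_1$, $A_2$ and $Y$ into $S$.
- (Conditional uncorrelatedness) $\mathbb{E}[WW'\mid H]=(TW)(TW')$ whenever $W$ and $W'$ come from two different entries of the list $A_1$, $A_2$, $\mathbb{R}Y$.

**Assumption 1.** (Hidden State Predictability) *The vector $H\in\mathbb{R}^k$ is a linear hidden state, and $R^2_{X^{(\ell)},w\cdot H}>0$ for $\ell=1,2$ and every $w\neq0$.*

In our notation, the inequality reads $P_\ell(w\cdot H)\neq0$.

### 2.2 Redundancy

The second assumption involves no hidden state and is used only in Theorem 5.

**Assumption 2.** ($\epsilon$-Redundancy) *For $\ell=1,2$, we have $R^2_{X,Y}-R^2_{X^{(\ell)},Y}\le\epsilon$.*

## 3 CCA and Subspaces

By definition, CCA [Hotelling, 1936] returns directions $U_i$ and $V_j$ such that the *canonical variables* $u_i=U_i\cdot X^{(1)}$ and $v_j=V_j\cdot X^{(2)}$ are orthonormal bases of $A_1$ and $A_2$, with

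$$\langle u_i,v_j\rangle=\lambda_i\delta_{ij},\qquad 1\ge\lambda_1\ge\lambda_2\ge\dots\ge0 .$$

If one basis is shorter, we pad it with zero variables and set $\lambda_i=0$ at those indices. In each view, the reduction $\Pi_{\mathrm{CCA}}$ keeps the canonical variables with $\lambda_i>0$, and $\Pi_\lambda$ keeps those with $\lambda_i\ge\lambda$.

Let $C_\ell\subseteq A_\ell$ be the span of the coordinates of $\Pi_{\mathrm{CCA}}X^{(\ell)}$. Since $P_1v_i=\lambda_iu_i$ and $P_2u_i=\lambda_iv_i$,

$$C_1=P_1A_2,\qquad C_2=P_2A_1. \tag{1}$$

The proof of the main theorem uses nothing else about CCA.

## 4 Reduction Under a Hidden State

We state the results here and prove them in Section 6.

**Theorem 3.** (Foster et al. [2009]) *Under Assumption 1, $\dim C_1=\dim C_2=k$. Moreover, the best linear predictor of $Y$ is unchanged by each of the following replacements:*

1. *$X^{(1)}$ by $\Pi_{\mathrm{CCA}}X^{(1)}$;*
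2. *$X^{(2)}$ by $\Pi_{\mathrm{CCA}}X^{(2)}$;*
3. *$(X^{(1)},X^{(2)})$ by $(\Pi_{\mathrm{CCA}}X^{(1)},\Pi_{\mathrm{CCA}}X^{(2)})$.*

The companion result concerns the tensor product $Z=X^{(1)}\circ X^{(2)}$, whose coordinates are the products $X^{(1)}_iX^{(2)}_j$. For this result, conditional uncorrelatedness must be read as including the triple products:

$$\mathbb{E}[Yab\mid H]=(TY)(Ta)(Tb)\qquad(a\in A_1,\ b\in A_2). \tag{2}$$

The original proof also uses (2), which holds under conditional independence. Write $\Sigma_{\ell\ell}=\mathbb{E}[X^{(\ell)}(X^{(\ell)})^\top]$.

**Theorem 4.** (Foster et al. [2009]) *Let Assumption 1 and (2) hold, and let $\mathbb{E}ZZ^\top$ be finite and invertible. Then the best linear predictor of $Y$ is unchanged when $Z$ is replaced by the $k^2$ variables*

$$F_{ij}=Z^\top(\mathbb{E}ZZ^\top)^{-1}\big((\Sigma_{11}U_i)\circ(\Sigma_{22}V_j)\big),\qquad 1\le i,j\le k .$$

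### 4.1 Example: The Role of Triple Products

Condition (2) cannot be dropped from Theorem 4. Take independent uniform signs $H,N_1,N_2$, and set $X^{(\ell)}=(H,N_\ell)$ and $Y=N_1N_2$. Given $H$, the two views and $Y$ are pairwise independent, and Assumption 1 holds with $k=1$.

The vector $Z=(1,HN_2,N_1H,N_1N_2)$ has orthonormal coordinates and predicts $Y$ exactly. However, $F_{11}=\pm1$ is constant, and the best predictor from it is $0$.

## 5 Reduction Under Redundancy

The next bound is proved by Foster et al. [2009] with $4$ in place of $1+\lambda$. At $\lambda=1$ both versions are vacuous.

**Theorem 5.** *Under Assumption 2, for $0\le\lambda<1$ and $\ell=1,2$,*

$$R^2_{X^{(\ell)},Y}-R^2_{\Pi_\lambda X^{(\ell)},Y}\le\frac{1+\lambda}{1-\lambda}\,\epsilon .$$

The bound is sharp whenever $0<\lambda<1$ and $\epsilon\le(1-\lambda)/2$. To see this, let the views be scalar variables $u,v$ of norm one with $\langle u,v\rangle=\rho\in[0,\lambda)$. Put

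$$Y=\sqrt{\frac{\epsilon}{1-\rho^2}}\,(u+v)+N,$$

where $N$ is orthogonal to $u$ and $v$, and $\|N\|^2=1-2\epsilon/(1-\rho)$. Then $\|Y\|=1$ and

$$R^2_{X,Y}=\frac{2\epsilon}{1-\rho},\qquad R^2_{X^{(\ell)},Y}=\frac{1+\rho}{1-\rho}\,\epsilon .$$

These differ by $\epsilon$, so Assumption 2 holds. The reduction $\Pi_\lambda$ keeps nothing, and the loss tends to the bound as $\rho\uparrow\lambda$.

## 6 Proofs

### 6.1 Proof of Theorem 3

Let $W\in A_2+\mathbb{R}Y$. For every $a\in A_1$, conditioning on $H$ gives $\mathbb{E}[aW]=\mathbb{E}[(Ta)(TW)]=\mathbb{E}[a\,TW]$. That is,

$$P_1W=P_1TW. \tag{3}$$

The subspace $TA_2$ is all of $S$: if $h\in S$ is orthogonal to it, then $\mathbb{E}[hb]=\mathbb{E}[h\,Tb]=0$ for all $b\in A_2$, so $h=0$ by Assumption 1. Thus $T$ maps both $A_2$ and $A_2+\mathbb{R}Y$ onto $S$, and (1) and (3) give

$$C_1=P_1A_2=P_1S=P_1(A_2+\mathbb{R}Y). \tag{4}$$

This space has dimension $k$, because $w\mapsto P_1(w\cdot H)$ is injective by Assumption 1. The same holds with the views exchanged.

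By (4), $P_1Y\in C_1$, and likewise $P_2Y\in C_2$. Now write the best predictor from both views as $a+b$, with $a\in A_1$ and $b\in A_2$. Since $a$ is optimal with $b$ held fixed, $a=P_1(Y-b)$, which lies in $C_1$ by (4). Likewise $b\in C_2$. Each of the three best predictors therefore lies in the corresponding reduced space, and so is also the best predictor there. □

### 6.2 Proof of Theorem 4

For $i>k$, the variable $u_i\in A_1$ is orthogonal to $C_1=P_1S$, and hence to $S$. So $\|Tu_i\|^2=\langle u_i,Tu_i\rangle=0$. Likewise $Tv_j=0$ for $j>k$. By (2), $\mathbb{E}[Yu_iv_j]=0$ unless $i,j\le k$.

Expanding each coordinate in the canonical basis gives $X^{(1)}=\sum_i u_i\,\Sigma_{11}U_i$ and $X^{(2)}=\sum_j v_j\,\Sigma_{22}V_j$. Substituting these into $\mathbb{E}[YZ]$, we find that the best predictor from $Z$ is

$$Z^\top(\mathbb{E}ZZ^\top)^{-1}\mathbb{E}[YZ]=\sum_{i,j\le k}\mathbb{E}[Yu_iv_j]\,F_{ij}.$$

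Each $F_{ij}$ is linear in $Z$, so this is also the best predictor from the $F_{ij}$. □

### 6.3 Proof of Theorem 5

Scale $Y$ so that $\|Y\|=1$. By symmetry, take $\ell=1$. The spaces $\mathrm{span}(u_i,v_i)$ are mutually orthogonal, and the best predictor from both views has the form

$$f=\sum_i(a_iu_i+b_iv_i),$$

where padding variables receive coefficient zero. We have $P_1Y=P_1f$ and $f-P_1f=\sum_i b_i(v_i-\lambda_iu_i)$. By Pythagoras' theorem,

$$\sum_i(1-\lambda_i^2)\,b_i^2=\|f-P_1f\|^2=R^2_{X,Y}-R^2_{X^{(1)},Y}\le\epsilon .$$

Exchanging the views gives the same inequality for the $a_i$. Let $I=\{i:\lambda_i<\lambda\}$. Then $\sum_{i\in I}a_i^2$ and $\sum_{i\in I}b_i^2$ are both at most $\epsilon/(1-\lambda^2)$. The triangle inequality in $\ell^2(I)$ yields

$$R^2_{X^{(1)},Y}-R^2_{\Pi_\lambda X^{(1)},Y}
=\sum_{i\in I}\langle Y,u_i\rangle^2
=\sum_{i\in I}(a_i+\lambda_ib_i)^2
\le\frac{(1+\lambda)^2\,\epsilon}{1-\lambda^2}
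=\frac{1+\lambda}{1-\lambda}\,\epsilon . \qquad\square$$

### 6.4 Infinite-Dimensional Views

Theorem 3 remains true when $A_1$ and $A_2$ are arbitrary closed subspaces of $L^2$. The proof that $P_1A_2=P_1S=P_1(A_2+\mathbb{R}Y)$ has dimension $k$ is unchanged. In particular, the restriction of $P_1$ to $A_2$ has finite rank, so the canonical variables exist and (1) holds.

The only new point is that $A_1+A_2$ need not a priori be closed. Given *any* predictor $a+b$, replace $a$ by $a'=P_1(Y-b)$, and then $b$ by $P_2(Y-a')$. Neither step increases the loss, and the result lies in $C_1+C_2$. Hence the best predictor in this finite-dimensional space is optimal over $A_1+A_2$, and therefore over its closure.

The proof of Theorem 5 applies as written to countably infinite canonical bases.

## 7 Discussion

The table lists what each proof of Theorem 3 requires beyond the definition of CCA.

| Step | Foster et al. [2009] | Lu and Foster [2012] | Section 6.1 |
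|---|---|---|---|
| Whitening the views and $H$ | yes | yes | no |
| Use of uncorrelatedness | covariance factorization, and reduction from $Y$ to $H$ | two covariance factorizations | identity (3) |
| Use of predictability | rank of a product, pseudo-inverse | ranges of the loading matrices and SVD factors | $TA_2=S$, and $P_1$ injective on $S$ |
| Discarded variables orthogonal to the target | yes | yes | no |
| Discarded variables orthogonal to those kept in both views | yes | yes | no |
| Joint predictor | four families of optimality conditions | lemma on deleting regressors | $a=P_1(Y-b)$ |

For the joint statement, both earlier proofs split each view into a kept part and a discarded part, and then verify that the discarded part cannot help. The present proof locates the optimal predictor directly. The dimension count and all three prediction statements follow from the single equation (4) and its mirror image.
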